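# The Approximation Hierarchy of Steiner Problems with Regular Routing Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a regular language $L$. The $L$-Steiner problem takes an edge-labelled, edge-weighted graph with a source $s$ and terminals $T$, and asks for a cheapest subgraph in which every terminal is reached from $s$ by a walk spelling a word of $L$. Steiner tree, set cover, and the node-weighted, group and directed Steiner tree problems all arise in this way. We classify the approximability of this problem for every $L$. Each language lies on one of five levels, and its level is computable. Level 0 is solvable exactly. Levels 1, 2 and 3 admit deterministic polynomial-time approximations with ratios $O(1)$, $O(\log|T|)$ and $O(\log^2|T|)$, and are at least as hard as Steiner tree, set cover and group Steiner tree, respectively. Level 4 is at least as hard as node-weighted group Steiner tree, so under the Satisfiability Hypothesis it has no deterministic polynomial-time polylogarithmic approximation. We then allow node weights and any number of priorities. Levels 0–2 still admit ratio $O(\log|T|)$, while every other language is at least as hard as node-weighted group Steiner tree. All constants and running-time exponents depend on $L$.

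**Keywords:** priority Steiner tree · approximation algorithms · regular languages · classification theorems

## 1 Introduction

We study Steiner problems in which a terminal must be reached along a route that obeys a rule. In multicast with priorities, the rate may never increase along a route. Between Internet providers, a route may climb the provider hierarchy and then descend, but may not climb again [13]. Rules of this kind can be checked by a finite automaton, and we ask how the rule determines the approximability of the problem.

Let $\Sigma$ be a finite alphabet with an involution $a\mapsto\bar a$. A *labelled graph* is an undirected multigraph in which each edge reads some letter $a$ in one direction and $\bar a$ in the other. Letters with $\bar a=a$ describe symmetric links. Walks may repeat vertices and edges.

**Definition 1 ($L$-walk).** For a language $L\subseteq\Sigma^*$, an *$L$-walk* is a walk whose sequence of letters belongs to $L$.

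**Problem 1 ($L$-Steiner).** The input is a labelled graph $G$ with nonnegative edge weights, a source $s$, and a set $T$ of terminals other than $s$. Find a minimum weight subgraph containing an $L$-walk from $s$ to every terminal.

The language is regular and is not part of the input. In the following examples all letters are symmetric.

- $a^*$ gives the Steiner tree problem.
- $ab$ encodes set cover.
- $(bccb)^*$ encodes node-weighted Steiner tree (NWST), with a pendant $c$-edge as the toll for passing a vertex.
- $a^*b$ encodes *group Steiner tree* (GST), where a tree containing a root must meet each of several vertex sets, called groups.
- $(ab)^*$ encodes directed Steiner tree (DST), since a path labelled $ab$ can be crossed in only one direction.

We also consider the version with node weights and priorities. For $L=a^*$ it is the Priority NWST problem of Darabi Sahneh, Kobourov and Spence [10].

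**Problem 2 (Priority NW $L$-Steiner).** Each terminal $t$ has a priority $P(t)\in\{1,\dots,k\}$, where $k$ is part of the input. Each edge or vertex $x\ne s$ has weights $0=w(x,0)\le w(x,1)\le\dots\le w(x,k)$. The source is free at every rate. Choose rates $R(x)$ minimizing $\sum_x w(x,R(x))$ so that each $t\in T$ has an $L$-walk from $s$ whose edges and vertices have rate at least $P(t)$.

*Notation.* The graph $G$ has vertex set $V$, and $n=|V|$. Instances are assumed feasible, and $\mathrm{OPT}$ is the optimal weight. Logarithms in ratios are taken to be at least 1, and $O(\cdot)$ hides constants depending on $L$. We write NWGST for GST with vertex weights. One problem is *at least as hard as* another if there is a polynomial-time reduction that keeps the number of terminals (or elements, or groups) and converts solutions in both directions without increasing their weight.

### 1.1 Related work

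Charikar et al. [7] give an $O(\log|T|)$-approximation for priority Steiner tree, and Chuzhoy et al. [9] prove a conditional $\Omega(\log\log n)$ lower bound. Klein and Ravi [20] approximate NWST within $2\ln|T|$ using spiders. Darabi Sahneh et al. [10] extend their method to priorities, and Gholami and Hajiaghayi [15] obtain a logarithmic ratio for priority Steiner forests. The paper [10] closes by suggesting a hierarchy of hardness among special cases of DST. That remark is our starting point.

We use four lower bounds for polynomial-time algorithms, each valid for every fixed $0<\varepsilon<1$.

- Steiner tree has no ratio below $96/95$ unless $\mathrm P=\mathrm{NP}$ [8].
- Set cover on $g$ elements has no ratio $(1-\varepsilon)\ln g$ unless $\mathrm P=\mathrm{NP}$ [11].
- GST with $g$ groups has no ratio $\log^{2-\varepsilon}g$ unless NP has quasi-polynomial Las Vegas algorithms [17].
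- NWGST has no deterministic ratio $2^{\log^{1-\varepsilon}n}$ under the Satisfiability Hypothesis (SH) [4, Theorem 2]. SH states that, for every $\delta>0$, CNF formulas of length $N$ cannot be decided in deterministic time $2^{O(N^{1-\delta})}$.

Garg et al. [14] gave the first polylogarithmic approximation for GST. Building on work of Hajiaghayi and Yun, Belgi and Nutov [3] achieve $O(\log^2 g)$, and we use their algorithm as a subroutine. In [4] they also prove dichotomies for DST and NWGST on restricted families of graphs.

Barrett et al. [2] study shortest paths under language constraints. In database terms, Problem 1 asks for a smallest witness of a set of answers to a two-way regular path query. Smallest witnesses have been studied for conjunctive queries by Hu and Sintos [18], and for a constant number of walks of modular length by Amarilli et al. [1]. The opposite task, destroying all answers cheaply, has a dichotomy for exact solvability [5]. Our result is similar in form to the approximability classification of Boolean constraint problems [19] and the parameterized classification of directed Steiner network problems [12]. We know of no earlier classification of Steiner problems by their routing rule.

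### 1.2 Our results

In Section 2 we assign a level to each regular language. The level determines the approximability of Problem 1.

**Theorem 1.** *Every regular language $L$ has a level in $\{0,1,2,3,4\}$, computable from an automaton for $L$, such that $L$-Steiner satisfies the corresponding row below.*

| Level | Deterministic polynomial-time ratio | At least as hard as |
|---|---|---|
| 0 | exact | — |
| 1 | $O(1)$ | Steiner tree |
| 2 | $O(\log\lvert T\rvert)$ | set cover |
| 3 | $O(\log^2\lvert T\rvert)$ | GST |
| 4 | $O_\varepsilon(\lvert T\rvert^\varepsilon)$ for each fixed $\varepsilon>0$ | NWGST |

Under the assumptions in Section 1.1, the ratios on levels 1 and 2 are optimal up to a constant factor, and the exponent on level 3 is optimal. So no regular rule has a best ratio such as $\log\log|T|$, $\log^{3/2}|T|$ or $\log^3|T|$.

The second theorem identifies the rules to which the logarithmic guarantee for Priority NWST extends, with a constant depending on the rule.

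**Theorem 2.** *If $L$ has level at most 2, then Priority NW $L$-Steiner has a deterministic polynomial-time $O(\log|T|)$-approximation, for any number of priorities. Even with one priority, the problem is at least as hard as set cover on levels 1 and 2, and at least as hard as NWGST on levels 3 and 4.*

Both theorems rest on a procedure that reads a word from right to left and tests, at each position, whether a route may double back there. Section 3 turns successful tests into algorithms, and Section 4 turns failed tests into reductions.

## 2 Regular languages: Five levels

### 2.1 Pieces and types

A *piece* is a labelled graph with two marked vertices, its *start* and *end*, which may coincide. It is *accepted* if it has an $L$-walk from start to end, and *rejected* otherwise. A word is viewed as a path, and $\mathbf 1$ is the one-vertex piece. A word outside $L$ may be accepted, because walks can move backwards.

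We use three operations on pieces:

- $AB$ glues the end of $A$ to the start of $B$;
- $\bar A$ exchanges the two marks;
- $\langle A\rangle$ puts both marks at the start of $A$, so that $A$ hangs off that vertex in a product.

We write $A\to B$ if there is a homomorphism preserving labels and marks.

Fix a deterministic automaton for $L$ with state set $Q$. The *type* $[A]$ is the set of tuples $(i,\xi,j,\xi')$, with $i,j\in\{\text{start},\text{end}\}$ and $\xi,\xi'\in Q$, such that some walk in $A$ from mark $i$ to mark $j$ takes the automaton from $\xi$ to $\xi'$. Write $A\le B$ if $[A]\subseteq[B]$, and $A\sim B$ if $[A]=[B]$. Put $\omega=4|Q|^2+1$. Types adapt Shepherdson's tables for two-way automata [22], and the foldings used below are familiar from free inverse semigroups [21].

**Lemma 1.**

- *(a) If $A\to B$ then $A\le B$. If $A\le B$ and $A$ is accepted, then $B$ is accepted.*
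- *(b) The three operations are monotone with respect to $\le$.*
- *(c) Suppose a copy of $A$ inside a piece meets the rest of the piece, and its marks, only at the two distinct ends of the copy. Replacing it by $A'\sim A$ with distinct ends preserves the type.*
- *(d) If $XX\le X$, then $X^\omega\le X^r$ for $r\ge1$, and $X^\omega\sim X^r$ for $r\ge\omega$.*

*Proof.* Homomorphisms preserve walks, and acceptance can be read from the type. This gives (a). For (b) and (c), cut a walk at its visits to the marks of the constituent pieces, and replace each part by one with the same endpoints and states. In (d) the types of $X,X^2,\dots$ decrease, and are constant once two consecutive ones agree. A type has fewer than $\omega$ elements. ∎

By (b) the operations act on types. Let $M$ be the finite, computable set of types that they generate from $\mathbf 1$ and the letters.

Folding one copy of $A$ onto another gives $A\bar A\to\langle A\rangle$ and $\langle A\rangle A\sim A\sim A\langle\bar A\rangle$. Hence (d) applies to $A\bar A$. With $A^\circ:=(A\bar A)^\omega$ we obtain

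$$A^\circ\to\langle A\rangle,\qquad A^\circ A^\circ\sim A^\circ,\qquad N\bar NN\sim N\ \text{ for } N=A^\circ A. \tag{1}$$

### 2.2 The sweep

**Definition 2 (Sweep).** Let $a_1\cdots a_\ell$ be a nonempty accepted word, and let $u_i=a_1\cdots a_i$. Position $\ell$ is a *hub*, and $S_\ell=C_\ell=\mathbf 1$. For $i=\ell-1,\dots,0$, put

$$S_i'=a_{i+1}S_{i+1},\qquad C_i'=a_{i+1}C_{i+1}.$$

The first applicable rule determines the *kind* of position $i$ and a piece $Z_i$.

1. If $i=0$, it is the *origin*, and $Z_i=\mathbf 1$.
2. If $u_i(S_i')^\circ S_i'$ is accepted, it is a *hub*, and $Z_i=(S_i')^\circ$.
3. If $u_i(C_i')^\circ S_i'$ is accepted, it is a *turn*, and $Z_i=(C_i')^\circ$.
4. Otherwise it is a *break*, and $Z_i=\mathbf 1$.

Set $S_i=Z_iS_i'$. Set $C_i=Z_iC_i'$ at a turn, and $C_i=\langle S_i\rangle$ otherwise.

Informally, if two routes separate at a hub, a signal can reach one terminal, return to the branch point, and continue to the other terminal. At a turn it can do the same, provided it returns from the next position that is not a turn. Each $Z_i$ is kept during the later tests, which makes these permissions compatible.

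For $i\le j$ let $E_{ij}=Z_ia_{i+1}Z_{i+1}\cdots Z_{j-1}a_j$, with $E_{ii}=\mathbf 1$. Thus $S_i=E_{ij}S_j$.

**Lemma 2.** *Every sweep has the following properties.*

- *(a) Each $u_iS_i$ is accepted.*
- *(b) There is a homomorphism $S_j\to a_{j+1}\cdots a_\ell$. Call the position to which it sends a vertex its depth. For $j\le i<\ell$ there is also a homomorphism $S_j\to a_{j+1}\cdots a_iS_i'$ that fixes the final factor $S_i'$. It sends vertices of depth at least $i$ into $S_i'$, and those of depth exactly $i$ to the start of $S_i'$.*
- *(c) If $i$ is a hub, $\kappa=[S_0]$ and $\mu=[S_i]$, then $\kappa\bar\mu\mu=\kappa$.*
- *(d) Let $b<c$ be consecutive positions among those that are not turns, and let $\gamma=[Z_bC_b']$. Then $\gamma[S_c]=[S_b]$ and $Z_bC_b'\to a_{b+1}\cdots a_c\langle a_{c+1}\cdots a_\ell\rangle$. For $b<i<c$ and $\mu=[C_i]$, we have $\gamma\bar\mu\mu=\gamma$ and $C_i\to a_{i+1}\cdots a_c\langle a_{c+1}\cdots a_\ell\rangle$.*

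*Proof.* Part (a) follows by induction from the rules and the identity $u_iS_i'=u_{i+1}S_{i+1}$.

By induction, $S_i'$ and $C_i'$ are the same graph with the same start. So (1) gives $Z_i\to\langle S_i'\rangle$, and $S_i$ retracts onto $S_i'$. Apply these retractions at positions $j,j+1,\dots$ in order. Stopping after position $i$ gives the second map in (b), and continuing to the end gives the first. The later retractions fix the path $a_{j+1}\cdots a_{i+1}$ and send $S_{i+1}$ to positions greater than $i$. This proves (b).

Part (c) is trivial for $i=\ell$. Otherwise it follows from (1), as $S_0=E_{0i}S_i$ and $S_i=(S_i')^\circ S_i'$.

In (d), the definitions give $C_i=E_{ic}\langle S_c\rangle$ and

$$Z_bC_b'=E_{bc}\langle S_c\rangle=E_{bi}C_i. \tag{2}$$

The two identities follow from $\langle S_c\rangle S_c\sim S_c$ and from (1) applied to $C_i=(C_i')^\circ C_i'$. The homomorphisms are those of (b), since the start of the final factor $S_c$ has depth $c$. ∎

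Let $\beta$ be the supremum, over all sweeps, of the number of breaks in an interval of positions containing no hub.

**Definition 3 (Level).** The level of $L$ is given by the first applicable case:

- level 0, if $L$ has no word of length at least two;
- level 4, if $\beta=\infty$;
- level 3, if some sweep has a turn;
- level 2, if some sweep has a break;
- level 1, otherwise.

For example, with $L=a^*$ every position after the origin is a hub. With $ab$ the middle position is a break. With $a^*b$ the position before $b$ is a break and the earlier interior positions are turns. With $(ab)^*$ every interior position is a break. These languages have levels 1, 2, 3 and 4.

The *state* of position $i$ consists of its kind and the types $[u_i]$, $[S_i]$, $[C_i]$. The first type is updated from left to right, and the remaining entries from right to left, by computable rules on types. So we can construct a finite *sweep automaton*. Its arcs are the triples (state, letter, next state) that obey these rules and do not enter an origin. Its initial states are the origins with prefix type $[\mathbf 1]$. Its final states are the hubs with an accepted prefix type and $[S]=[C]=[\mathbf 1]$.

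The walks from an initial to a final state are exactly the sweeps. After deleting the states on no such walk, $\beta=\infty$ holds exactly when some cycle contains a break and no hub. The level is therefore computable.

## 3 Approximation algorithms for levels 1–3

One algorithm handles two settings:

- **(A)** Problem 1, with $L$ of level at most 3. Here $k=1$ and all vertices are free.
- **(B)** Problem 2, with $L$ of level at most 2. Here no sweep has a turn.

As in [20, 10], the algorithm repeatedly merges terminals at a low cost per terminal. Two things are different. Spiders are replaced by trees in an auxiliary undirected graph. Also, only terminals whose routes have the same type can be merged, and the types used by an optimal solution are unknown.

### 3.1 Algorithm description

All types below range over $M$. A subgraph of $G$ *realizes $\mu$ from $x$ to $y$* if its type, with marks $x$ and $y$, contains $\mu$. By Lemma 1, the union of a realization of $\mu$ from $x$ to $y$ and one of $\nu$ from $y$ to $z$ realizes $\mu\nu$ from $x$ to $z$. The *cost* of a realization at rate $p$ is the weight at that rate of its edges and of its vertices other than $x$.

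**Lemma 3.** *If $\mu$ can be realized from $x$ to $y$, we can find in polynomial time a realization $K_\mu^p(x,y)$ whose cost at rate $p$ is $O(1)$ times the minimum.*

*Proof.* For each of the at most $4|Q|^2$ tuples of $\mu$, find a cheapest suitable walk, counting weights with multiplicity. This is a shortest path problem in the product of $G$ and the automaton. Take the union of these walks with $x$ and $y$. Every realization contains a suitable walk that repeats no vertex–state pair, and such a walk uses each vertex or edge at most $2|Q|$ times. ∎

We call $K^p_\mu(x,y)$ a *connector*. Each edge of an auxiliary graph stands for a connector and has its cost as weight. The edge is omitted if no realization exists.

For a type $\gamma$, let $H_\gamma$ be the following undirected graph on $V$. In setting (A), it has an edge $xy$ standing for $K^1_{\bar\mu\mu}(x,y)$ for all $x,y$ and all $\mu$ with $\gamma\bar\mu\mu=\gamma$. The type $\bar\mu\mu$ is its own reverse, so the connector realizes it in both directions. In setting (B), $H_\gamma$ has no edges.

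**Definition 4 (Search graph).** The rooted undirected graph $\Gamma_d(x,\mu,p)$ is built from its root as follows.

1. For each terminal $t$ with $P(t)\le p$, add a *direct edge*, standing for $K_\mu^{P(t)}(x,t)$, from the root to a new vertex. This vertex belongs to the group of $t$.
2. If $d\ge1$, then for each type $\gamma$, vertex $y$ and rate $1\le p'\le p$, add a new copy of $H_\gamma$. Join its vertex $y$ to the root by an edge standing for $K_\gamma^{p'}(x,y)$. At each vertex $z$ of the copy, and for each $\nu$ with $\gamma\nu=\mu$, glue a new copy of $\Gamma_{d-1}(z,\nu,p')$ by its root.

The group of $t$ includes its group vertices in all the glued copies. For fixed $d$ the graph has polynomial size.

Fix an accepted type $\kappa$ and a set $T'$ of *active* terminals. A *candidate* is a tree that contains the root of one of the following graphs and meets at least one of its groups.

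- *Source graph:* $\Gamma_{\beta+1}(s,\kappa,k)$, with the groups of $T'$.
- *Merge graphs:* choose $x\in V$, a type $\mu$ with $\kappa\bar\mu\mu=\kappa$, and a *representative* $t_0\in T'$. Take $\Gamma_{\beta+1}(x,\mu,P(t_0))$ with the groups of $T'\setminus\{t_0\}$. Join a new root to the old one by an edge standing for both $K_\mu^{P(t_0)}(x,t_0)$ and the vertex $x$ at rate $P(t_0)$.

The *density* of a candidate is its weight divided by the number of groups it meets. *Buying* it raises the rates of the edges and vertices it stands for to at least the stated values. We can find a candidate within a factor $\alpha$ of the minimum density in deterministic polynomial time, as follows.

In setting (B), the component of the root is a tree of height at most $\beta+3$. On trees of fixed height $h$, the recursive greedy algorithm of [6] finds in polynomial time a rooted subtree of density $O(h)$ times the minimum. So $\alpha=O(1)$.

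In setting (A) we use [3, Theorem 1(i)]. Given a rooted undirected graph with $g$ groups and a budget $\Lambda>0$, it returns in deterministic polynomial time a rooted tree of weight $O(\Lambda\log g)$. This tree meets at least half as many groups as any rooted tree of weight at most $\Lambda$. Checking for a candidate of weight zero, and then trying budgets that are powers of two, gives $\alpha=O(\log|T|)$.

Let $q$ be the number of accepted types in $M$, and arrange them in a cyclic order.

> **Algorithm 1**
>
> 1. Give each terminal an arbitrary accepted type as its *guess*.
> 2. Run $q|T|$ rounds. Each starts with nothing bought and performs steps 3–5.
> 3. For each accepted type $\kappa$, let $T'$ be the terminals with guess $\kappa$, and perform step 4.
> 4. While $T'\ne\emptyset$, find a candidate of density $\delta$ within a factor $\alpha$ of the minimum. Record $T'$ with *score* $\delta|T'|$. Buy the candidate, and remove from $T'$ the terminals whose groups it meets. If there is no candidate, record $T'$ with score $\infty$, declare the round failed, and go to step 5.
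> 5. Take a set of largest score recorded in this round. Move the guess of each of its terminals to the next type in the cyclic order.
> 6. Return the cheapest solution bought in a round that did not fail.

### 3.2 Analysis of Algorithm 1

**Lemma 4.** *A round that does not fail buys a feasible solution.*

*Proof.* Consider a simple path in $\Gamma_d(x,\mu,p)$ from the root to the group of $t$. We claim that its connectors realize $\mu$ from $x$ to $t$, and that everything in them except possibly $x$ is bought at rate at least $P(t)$.

This is clear for a direct edge. Otherwise, since all copies are attached at cut vertices, the path uses one connector $K_\gamma^{p'}(x,y)$, then a path in $H_\gamma$ to some $z$, and then a path in $\Gamma_{d-1}(z,\nu,p')$. Multiplying $\gamma$ by the type of an edge of $H_\gamma$ leaves it unchanged. Also $\gamma\nu=\mu$ and $p'\ge P(t)$. In setting (B) we have $z=y$, and the first connector pays for this vertex unless it is $x$. The claim follows by induction.

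Now suppose $t$ has guess $\kappa$. We show, in reverse order of removal, that the part bought at rate at least $P(t)$ realizes $\kappa$ from $s$ to $t$. If $t$ is removed by a source candidate, this is the claim. If it is removed by a merge candidate, that candidate realizes $\bar\mu\mu$ from $t_0$ to $t$ at rate at least $P(t)$. The representative $t_0$ is removed later and has $P(t_0)\ge P(t)$. So $\kappa\bar\mu\mu=\kappa$ is realized from $s$ to $t$. As $\kappa$ is accepted, $t$ has the required walk. ∎

Fix an optimal solution and, for each terminal, an $L$-walk serving it in that solution. The *class* of the terminal is the type $[S_0]$ in the sweep of this walk's word. It is accepted by Lemma 2(a).

**Lemma 5 (Unfolding).** *Let $T^*$ be a nonempty set of terminals of class $\kappa$. The product of $G$ and the sweep automaton contains an arborescence $\mathcal U$ with these properties.*

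- *Its root is $s$ paired with the initial state having $[S]=\kappa$.*
- *It is the union of paths to one node $(t,\text{final state})$ for each $t\in T^*$.*
- *If each node and edge is weighted at the largest priority of a terminal at or below it, the total weight is $O(\mathrm{OPT})$.*

*Proof.* The type $\kappa$ determines the initial state. Process $T^*$ in order of decreasing priority. For each $t$, pair its walk with its sweep, delete cycles, and add the part after the last node already in $\mathcal U$. A node or edge added for $t$ is weighted at rate $P(t)$, which is at most its rate in the optimal solution. Each vertex and edge of $G$ has $O(1)$ copies in the product. ∎

Every path from the root of $\mathcal U$ to a terminal node is a sweep, so Lemma 2 applies along it. For a node $v$, write $x_v$ for its vertex and $\mu_v$ for its entry $[S]$.

Let $v$ be a node that is not a turn, and let $Y$ be a nonempty set of terminals at or below it. Consider the paths from $v$ to their nodes. Let $W(v,Y)$ be the weight of their union, excluding $v$, with rates induced by $Y$ as in Lemma 5. Call $(v,Y)$ *$d$-shallow* if:

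- each hub other than $v$ lies on at most one of the paths; and
- each path meets fewer than $d$ breaks after $v$ and before the next hub.

**Lemma 6.** *Let $(v,Y)$ be $d$-shallow, with $d\ge1$, and let $p\ge\max_{t\in Y}P(t)$. Then $\Gamma_d(x_v,\mu_v,p)$ has a rooted tree of weight $O((d+1)W(v,Y))$ meeting the groups of all terminals in $Y$.*

*Proof.* If $|Y|=1$, the path to the terminal realizes $\mu_v$ by Lemma 2(b). The direct edge then has weight $O(W(v,Y))$, and it is present even in $\Gamma_0$. In general, a terminal at $v$ itself has a direct edge of weight zero. For the others we use induction on $d$ and treat each child $v'$ of $v$ on the paths separately.

Let $z_1,\dots,z_h$, in depth-first order, be the first nodes after $v$ that are not turns on the paths through $v'$. Let $Y_j$ be the terminals of $Y$ at or below $z_j$, and let $\pi_j$ be the path from $z_j$ to one of highest priority. The type $\gamma$ of Lemma 2(d) is determined by the arc $vv'$. So it is the same for all $j$, and $\gamma\mu_{z_j}=\mu_v$.

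By Lemma 2(d), the path from $v$ to $z_1$ together with $\pi_1$ realizes $\gamma$ from $x_v$ to $x_{z_1}$. Take the corresponding edge into a copy of $H_\gamma$, with $p'$ the largest priority in $Y_1$. In setting (B) we have $h=1$ and $z_1=v'$, and these paths are weighted at rate $p'$.

In setting (A), for $j<h$, the lowest common ancestor of $z_j$ and $z_{j+1}$ is a turn. Let $\mu$ be its entry $[C]$. By Lemma 2(d), $\gamma\bar\mu\mu=\gamma$, and the tree path from $z_j$ to $z_{j+1}$ together with $\pi_j$ and $\pi_{j+1}$ realizes $\bar\mu\mu$. Take the corresponding edge of $H_\gamma$.

These realizations use each tree edge at most twice. By Lemma 3, the edges chosen for all children therefore weigh $O(W(v,Y))$ in total. Now continue in the copies of $\Gamma_{d-1}(x_{z_j},\mu_{z_j},p')$. If $z_j$ is a hub, then $|Y_j|=1$. If it is a break, then $d\ge2$ and $(z_j,Y_j)$ is $(d-1)$-shallow. The weights $W(z_j,Y_j)$ sum to at most $W(v,Y)$, which completes the induction. ∎

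The next lemma takes the place of the rate spider decomposition in [10].

**Lemma 7.** *There is a constant $c_L$ with the following property. If the set $T^*$ of active terminals of class $\kappa$ is nonempty, some candidate for $\kappa$ has density at most $c_L\,\mathrm{OPT}/|T^*|$.*

*Proof.* Take $\mathcal U$ from Lemma 5. While some hub has at least two remaining terminals at or below it, choose a deepest such hub $v$ and remove the set $Y_v$ of those terminals. Assign any terminals left at the end to the root. Each resulting pair $(v,Y_v)$ is $(\beta+1)$-shallow, and the unions of paths belonging to different pairs are node-disjoint.

For the root, Lemma 6 gives a source candidate. For a hub $v$, Lemma 2(c) gives $\kappa\bar\mu_v\mu_v=\kappa$. Choose as representative a terminal of highest priority in $Y_v$. Its path from $v$, including $v$, pays up to a constant factor for the new root edge. Lemma 6 then gives a merge candidate meeting at least $|Y_v|-1\ge|Y_v|/2$ groups.

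These candidates have total weight $O(\mathrm{OPT})$ and meet at least $|T^*|/2$ groups in total. One of them has the required density. ∎

**Lemma 8.** *Algorithm 1 returns a solution of weight $O(\alpha\log|T|)\,\mathrm{OPT}$.*

*Proof.* We use a potential argument in the style of the perceptron algorithm; restarts of that style serve a different purpose in [3]. Let $\Phi$ be the sum, over all terminals, of the number of cyclic steps from the guess to the class. Then $0\le\Phi\le(q-1)|T|$.

Put $\tau=q\alpha c_L\,\mathrm{OPT}$. Suppose the set $T'$ chosen in step 5 has score greater than $\tau$, and let $T^*$ be its terminals with a correct guess. Lemma 7 implies $|T^*|<|T'|/q$. Step 5 therefore changes $\Phi$ by

$$(q-1)|T^*|-(|T'|-|T^*|)=q|T^*|-|T'|\le-1.$$

So in one of the $q|T|$ rounds every score is at most $\tau$. That round does not fail, and each purchase removing $h$ terminals from $T'$ costs at most $\tau h/|T'|$. The harmonic sum bounds its total cost by $q\tau(1+\ln|T|)$. ∎

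With the values of $\alpha$ from Section 3.1, this proves the upper bound in Theorem 2 and those for levels 2 and 3 in Theorem 1.

### 3.3 The remaining upper bounds

*Level 1.* Take a root and one copy of $H_\kappa$, as in setting (A), for each accepted $\kappa$. Join the root to each vertex $y$ of that copy by an edge standing for $K_\kappa^1(s,y)$. Let the group of $t$ consist of its $q$ copies. A simple path from the root to $t$ in $H_\kappa$ realizes $\kappa$, so every group Steiner tree gives a feasible solution.

Conversely, apply Lemma 5 to all terminals of class $\kappa$. Every node except the root is a hub. Below each child of the root, list the terminals in depth-first order. The path to the first realizes $\kappa$. The path between two consecutive ones realizes $\bar\mu_v\mu_v$, where $v$ is their lowest common ancestor. By Lemmas 2(c) and 3, there is thus a group Steiner tree of weight $O(\mathrm{OPT})$.

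Solve the linear relaxation that requires a unit flow from the root to each group. Some copy of each terminal receives flow at least $1/q$. Multiplying the edge variables by $q$ gives a fractional Steiner tree on these copies and the root. The algorithm of [16] finds a Steiner tree of at most twice the fractional optimum, so the ratio is $O(1)$.

*Level 0.* Each terminal independently takes its cheapest edge from $s$ whose letter is in $L$.

*Level 4.* Form the directed product of $G$ and the automaton for $L$. For each terminal, add a sink entered by free arcs from its accepting copies. Each edge has at most $2|Q|$ copies, so this reduces the problem to DST with a constant loss. DST has a polynomial-time $O_\varepsilon(|T|^\varepsilon)$-approximation [6].

## 4 Hardness of each level

Each reduction is assembled from copies of fixed pieces. Copies have fresh interior vertices, and unspecified weights are zero. We may assume that a solution contains everything of weight zero that it can. To show that a terminal $t$ is not served, we map the solution, marked at $s$ and $t$, homomorphically to a rejected piece.

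### 4.1 Levels 1, 2 and 3

**Lemma 9.** *On level 1, Problem 1 is at least as hard as Steiner tree, and Problem 2 with $k=1$ is at least as hard as set cover.*

*Proof.* Take an accepted word $m$ of length $\ell\ge2$ with last letter $a$. Position $\ell-1$ is a hub, so $m(\bar aa)^r$ is accepted for all $r\ge0$. Given a rooted Steiner tree instance, join $s$ to its root by a copy of $m$. Replace each edge by a copy of $\bar aa$, with the weight on one of its two edges. A subgraph is then feasible exactly when it connects all terminals to $s$. Placing the weights on the original vertices gives a reduction from NWST, which contains set cover [20]. ∎

The next two reductions use pieces $U$ and $S$ such that

$$US\ \text{ is accepted},\qquad US\bar SS\ \text{ is rejected}. \tag{3}$$

In $US\bar SS$, call the three junctions between factors $v_0,y,v_1$, from left to right. Copies of $S$ lead from $v_0$ to $y$, from $v_1$ to $y$, and from $v_1$ to the end.

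**Lemma 10.** *If some sweep has a break, Problem 1 is at least as hard as set cover.*

*Proof.* Let $i$ be a break and $S=S_i'$. Since $i$ is not a hub, there is a least $r\ge1$ such that $u_i(S\bar S)^rS$ is rejected. Then $U=u_i(S\bar S)^{r-1}$ satisfies (3) and ends with a letter.

Create a vertex for each set and a terminal for each element. Join $s$ to each set by a copy of $U$ whose last edge carries the weight of the set. Join each set to each of its elements by a copy of $S$. A cover gives a feasible solution.

Conversely, call a set chosen if its weighted edge is bought, and suppose $t$ is in no chosen set. Map chosen sets to $v_0$, other sets to $v_1$, the terminal $t$ to the end, and other terminals to $y$. Map what remains of each copy of $U$ into $U$. This extends to a homomorphism into $US\bar SS$, so $t$ is not served. ∎

**Lemma 11.** *If some sweep has a turn, Problem 1 is at least as hard as GST, and Problem 2 with $k=1$ is at least as hard as NWGST.*

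*Proof.* Let $i$ be a turn, $Z=Z_i$ and $S=S_i$. Then $\bar Z=Z$, $ZS\sim S$ and $Z\to\langle S\rangle$. The piece $u_iS$ is accepted. The piece $u_iS^\circ S$ is rejected, because $S\le S_i'$ and $i$ is not a hub. As before, some $U=u_i(S\bar S)^{r-1}$ satisfies (3).

Given a GST instance, join $s$ to its root by $U$. Replace each edge by a copy of $Z$ whose first edge carries the weight. Create a terminal for each group, and join each member to it by a copy of $S$. Since $UZ^hS\sim US$ for all $h$, a group Steiner tree gives a feasible solution.

Conversely, select the original edges whose weighted edge is bought, and let $V_0$ be the resulting component of the root. Suppose the group of $t$ misses $V_0$. Map $V_0$ to $v_0$, other original vertices to $v_1$, the terminal $t$ to the end, and other terminals to $y$. A complete copy of $Z$ has both ends mapped to the same vertex, and an incomplete copy hangs from only one end. Either folds into a copy of $S$ starting at $v_0$ or $v_1$. So $t$ is not served.

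For NWGST, put the weights on the original vertices instead, and let $V_0$ be the root component among those bought. The same map applies. ∎

### 4.2 Level 4

Suppose $\beta=\infty$. In an interval with many breaks and no hub, many breaks have the same types $[u_i]$ and $[S_i]$. Colour each pair $i<i'$ of these by $[E_{ii'}]$. Ramsey's theorem gives a monochromatic triple, and we let $j<J$ be its first two members. Put

$$u=u_j,\qquad E=E_{jJ},\qquad S=S_J,\qquad F=S_j=ES.$$

There is no hub in $[j,J]$, and

$$u\sim u_J,\qquad F\sim S,\qquad EE\sim E,\qquad EF\sim F. \tag{4}$$

Since $j$ and $J$ are breaks, $F=S_j'$ and $S=S_J'$. The piece $E$ begins and ends with a letter. Define

$$B=\langle\bar E\rangle\langle F\rangle,\qquad D=E\langle S\rangle\bar E.$$

The piece $D$ contains a copy of $F$ at its start and folds onto it, so $D\to\langle F\rangle\to B$. Also $BB\sim B$ and $ED\sim D$.

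**Definition 5 (Link).** A *link* is a piece $X$ with distinct ends such that $\bar X$ is isomorphic to $X$ and $X\to B$. It is *free* if the chain

$$\mathrm{Ch}_r(X)=uB(XB)^rF$$

is accepted for every $r\ge0$. The marked vertices of the $r+1$ copies of $B$ are the *centres* of the chain.

The pieces $F\bar F$ and $D^r$, for $r\ge1$, are links. For every link, $\mathrm{Ch}_0(X)$ is accepted and $\mathrm{Ch}_{r+1}(X)\le\mathrm{Ch}_r(X)$.

In the reductions, a walk could try to pass through another terminal or through vertices that have not been paid for. The next three lemmas show that it cannot do so indefinitely.

**Lemma 12.** *The link $F\bar F$ is not free.*

*Proof.* Suppose it is, and let $r=\omega^{J-j+1}$. By (4) we may replace $u$ by $u_J$, and every $F$ by $S$, in $\mathrm{Ch}_r(F\bar F)$. The resulting piece is accepted. It folds onto

$$\Omega=u_J\langle\bar E\rangle S.$$

The part $\langle\bar E\rangle S$ of $\Omega$ is the graph $F$. Let $z$ and $y$ be the start and end of its factor $S$. The folding sends the centres to $z$, and the link midpoints and the end to $y$.

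After its last visit to the first centre, an accepting walk must pass the midpoints and the later centres in order. Its image is therefore a walk from the start to $y$ in $\Omega$, followed by $r$ closed walks at $y$ inside $F$, each visiting $z$. Give each closed walk the least depth that it visits, in the sense of Lemma 2(b). These values lie in $[j,J]$.

A sequence of length at least $\omega^h$ with at most $h$ distinct values has a block of consecutive terms whose minimum occurs at least $\omega$ times in it. Indeed, either the overall minimum occurs that often, or deleting its occurrences leaves a block of length at least $\omega^{h-1}$ with fewer values. Take such a block of closed walks, with minimum $i$. Regroup it into exactly $\omega$ closed walks, each of least depth $i$.

By Lemma 2(b), each of these maps to a closed walk in $S_i'$ from the end through the start. It therefore gives a walk across $\bar S_i'S_i'$ with the same word. The part before the block lies in $\Omega$, and $\Omega\to u_JS$, again by Lemma 2(b). The part after the block is a closed walk in $\langle\bar F\rangle$. Hence

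$$u_JS\,(\bar S_i'S_i')^\omega\langle\bar F\rangle$$

is accepted. Now $u_JS\sim u_jS_j\le u_iS_i'$. Also $S_i'$ has $S$ as a final factor, and $S\langle\bar F\rangle\sim F\langle\bar F\rangle\sim S$. So $u_iS_i'(\bar S_i'S_i')^\omega=u_i(S_i')^\circ S_i'$ is accepted. This makes $i$ a hub, a contradiction. ∎

**Lemma 13.** *For $r>\omega$, the link $D^r$ is not free.*

*Proof.* By (4) and Lemma 2(b),

$$uB\sim u_J\langle\bar E\rangle\langle S\rangle\le u_J\langle S\rangle\sim u\langle F\rangle.$$

We also have $\langle F\rangle D\to D$ and $DBF\sim EDBF\to EF\sim F$. Together these give $\mathrm{Ch}_1(D^r)\le uD^{r-1}F$.

Let $c\le J$ be the first position after $j$ that is not a turn. By (2), $C_j'=E_{jc}\langle S_c\rangle$. Folding the middle part $E_{cJ}\langle S\rangle\bar E_{cJ}$ of $D$ onto $\langle S_c\rangle$ gives $D\to C_j'\bar C_j'$. Thus $uD^{r-1}F\le u_j(C_j')^\circ S_j'$, which is rejected because $j$ is a break. ∎

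Let $X_1\Vert X_2$ be obtained by identifying the starts of $X_1$ and $X_2$, and also their ends.

**Lemma 14.** *If $X_1$ and $X_2$ are links and neither is free, then $X_1\Vert X_2$ is not free.*

*Proof.* Take an accepting walk in $\mathrm{Ch}_{2r}(X_1\Vert X_2)$. Cut it at its last visit to the first centre and at every later visit to a centre. At least $2r$ of the later segments cross a link. So one of the two links, say $X_1$, is crossed by $r'\ge r$ of them.

We build a walk with the same word in $\mathrm{Ch}_{r'}(X_1)$. Map the initial segment into $uB$ by folding all links, all copies of $B$ and the final $F$ into the first $B$. Let each crossing of $X_1$ advance to the next centre. By symmetry, its original direction does not matter. Keep the last segment in the final $F$, and fold each other segment to a closed walk in the current copy of $B$.

Hence $\mathrm{Ch}_r(X_1)$ or $\mathrm{Ch}_r(X_2)$ is accepted. This is false for large $r$. ∎

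**Lemma 15.** *On level 4, Problem 1 is at least as hard as NWGST.*

*Proof.* We distinguish two cases.

**Case 1: $D$ is not free.** Take the least $r$ with $\mathrm{Ch}_r(D)$ rejected, and let $U=uB(DB)^{r-1}$. Then $UF$ is accepted and $UDBF$ is rejected.

We reduce from DST, which contains NWGST by charging each vertex on its incoming arcs and adding a sink for each group. We may assume that the digraph has layers $0,\dots,h$ with $h\ge1$, that each arc advances one layer, that layer 0 contains only the root, and that all terminals are in layer $h$. To arrange this, copy each vertex into every later layer and join consecutive copies by free arcs.

Join $s$ to the root by $UE$. Replace each arc by a copy of $E$ whose first edge carries the weight. Join each old terminal to its own new terminal by a copy of $F$. An arborescence gives a feasible solution, since $UE^{h+1}F\sim UF$.

Conversely, select the arcs whose weighted edge is bought, and suppose an old terminal is unreachable along them. Consider

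$$\Theta=UE\,\langle E^hF\rangle\,\bar E\,\langle\bar E^{\,h}\rangle\,F\ \sim\ UD\langle\bar E\rangle F\ \le\ UDBF,$$

which is rejected. It contains a line of junctions $v_{-h-1},\dots,v_h$ with a copy of $E$ from each to the next. Here $v_0$ is the end of $UE$, a copy of $F$ hangs at $v_h$, and the final $F$ starts at $v_{-1}$.

Map reachable vertices of layer $i$ to $v_i$, and unreachable ones to $v_{i-h-1}$. The copies of $E$ and $F$ are mapped as follows.

- A selected arc whose ends are both reachable, or both unreachable, maps to one step of the line.
- Any other selected arc goes from an unreachable vertex to a reachable one. Replace its $E$ by $E^{h+2}$, as Lemma 1(c) allows, and map it along the line.
- The remainder of an unselected arc hangs from its head. It maps into the step that ends at the image of the head.
- Each copy of $F$ maps to the one starting at $v_h$ or $v_{-1}$.

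The new terminal of the unreachable old terminal maps to the end of $\Theta$, so it is not served.

**Case 2: $D$ is free.** By Lemma 13 there is a largest $g$ such that $A=D^g$ is free. Then $AA$ is not free. By Lemmas 12 and 14, neither is $X=AA\,\Vert\,F\bar F$.

Put $I=(BA)^\omega B$. Then $I\to B$, and Lemma 1(d) gives $(BA)^hBI\sim I$ for all $h\ge0$. The piece $uB(XB)^rIF$ is accepted for $r=0$ because $A$ is free, and rejected for large $r$ because $X$ is not. Take the least $r$ for which it is rejected, and let $U=uB(XB)^{r-1}$. Then

$$UIF\ \text{ is accepted},\qquad UXBIF\ \text{ is rejected}.$$

Take an NWGST instance. By adding pendant vertices, assume that the root and all group members have weight zero. Make the following changes.

- Join $s$ to the root by $U$.
- Replace each edge by a copy of $A$.
- Attach a copy of $B$ at each original vertex, and move the weight of the vertex to the first edge of its factor $\langle\bar E\rangle$.
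- Create a terminal for each group, and join each member to it by a copy of $IF$.

Call an original vertex *paid* if its weighted edge is bought. A path of paid vertices from the root to a group member yields the accepted piece $U(BA)^hBIF\sim UIF$. So an NWGST solution gives a feasible solution of the same weight.

Conversely, let $V_0$ be the component of the root among the paid vertices, and suppose the group of $t$ misses $V_0$. In $UXBIF$, let $v_0$ and $v_1$ be the ends of the displayed $X$. Both carry a copy of $B$. Let $y_1$ and $y_2$ be the midpoints of its two branches $AA$ and $F\bar F$. Map $V_0$ to $v_0$, other paid vertices to $v_1$, unpaid vertices to $y_1$, the terminal $t$ to the end, and other terminals to $y_2$. This extends to the rest of the solution.

- A copy of $A$ between a paid and an unpaid vertex maps to one half of $AA$. Any other copy has both ends mapped to the same vertex, and folds into a copy of $F$ starting there.
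- At a paid vertex, $B$ maps to $B$. At an unpaid vertex, $\langle F\rangle$ maps to a copy of $F$ starting at $y_1$. The remainder of $\bar E$ is disconnected and can be discarded.
- A copy of $IF$ leading to $t$ starts at a paid vertex outside $V_0$, and maps to the final $IF$.
- For any other copy of $IF$, fold $I$ into the $B$ at $v_0$ or $v_1$, and map $F$ to one half of $F\bar F$.

Thus $t$ is not served. In a feasible solution, $V_0$ therefore meets every group, and its weight is at most that of the solution. ∎

Lemmas 9, 10, 11 and 15 give all the hardness statements, since Problem 1 is a special case of Problem 2. Together with Sections 2 and 3, this proves Theorems 1 and 2.

## 5 Conclusions and future work

Under the assumptions of Section 1.1, the single-source Steiner problems defined by regular rules form a hierarchy of exactly five levels, and the level of a rule can be computed. With node weights and priorities, levels 1 and 2 both have logarithmic approximability, while levels 3 and 4 both lose all polylogarithmic guarantees.

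Three questions remain. We place level 4 between NWGST and DST, but do not show that all its problems are equivalent. We do not determine the ratio on level 3 when there are many priorities and only edge weights. Finally, it would be interesting to classify the version with arbitrary source–terminal pairs, where a route may need to double back at both ends.
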